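# Global Event-Triggered Newton Extremum Seeking with an Optimal, Logarithmic Number of Control Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design an event-triggered Newton extremum seeking controller for multivariable static maps and determine how many control updates exponential convergence requires. The map can be any radially unbounded $C^2$ function whose only critical point is a nondegenerate minimum. With tuning that does not depend on the map, and for any dither period, the input converges from every initial condition to the exact optimizer at an assigned exponential rate. Updates are separated by at least one dither period. If the Hessian is Hölder continuous with an unknown exponent $\nu$, at most $\ln t/\ln(1+\nu)+\mathcal O(1)$ updates occur up to time $t$ with an exponential hold, and at most twice as many with a zero-order hold. A lower bound for two or more inputs shows that the first count is optimal up to an additive constant. The proofs concern the implemented loop and use no averaging.

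**Keywords:** Newton-based extremum seeking; event-triggered control; global stability; unbiased convergence; lower bounds.

## 1 Introduction

Extremum seeking optimizes an unknown map in real time by perturbing its input and demodulating its output. Its modern stability theory began with Krstić and Wang [1]. The speed of the basic gradient scheme depends on the unknown Hessian, and the Newton scheme of Ghaffari, Krstić and Nešić [2] removes this dependence near the optimizer.

When commands travel over a network, the number of transmissions also matters. Event-triggered control sends a command only when a measured error demands it [3]. It was combined with gradient extremum seeking in [4], and discrete-time and co-designed versions appear in [5,6]. Abdelgalil and Poveda [7] obtained semi-global practical stability and a dwell time for gradient schemes on strongly convex maps. Rodrigues, Oliveira, Krstić and Jiang [8,9] analyzed a gradient scheme on quadratic maps without averaging. They prove local practical stability with a dwell time inversely proportional to the dither frequency, and they leave the Newton case for future work.

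The closest result is Theorem 2 of Rodrigues, Oliveira, Krstić and Tabuada [10], on event-triggered multivariable Newton extremum seeking. For a quadratic map, a fast dither and small initial errors, it asserts Hessian-independent exponential convergence to a neighborhood of the optimizer, without Zeno behavior. Even in its averaged model, the number of updates grows linearly with time.

In this paper, we redesign that controller and strengthen its guarantees. Convergence becomes global and exact, the map need not be quadratic or convex, and the dither need not be fast. The dwell time is chosen by the user. The main new feature is that the number of updates is only logarithmic in time (Theorem 1), together with a matching lower bound (Theorem 2). To our knowledge, neither bound was previously available in extremum seeking.

Several ingredients are borrowed. Exponentially vanishing dither is used for unbiased seeking in [11], and triggered least-squares identification with finitely many updates comes from [12]. Model-based holds, periodically checked triggers and triggers with an internal state appear in [13], [14] and [15]. Nonlinear programming was brought into extremum seeking in [16]. Our safeguard combines the watchdog idea [17] with direct search [18]. The lower bound is a resisting-oracle argument [19], related to the $\log\log(1/\varepsilon)$ bound for pointwise second-order oracles in [20]. Here, however, one update reveals the map along a whole curve, and the dimension is fixed.

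**Notation.** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $B(x,r)$ is an open ball. Signals are right-continuous, and $f(t^-)$ is a left limit. The number of control updates in $[0,t]$ is $\mathcal N(t)$.

## 2 Review of Event-Triggered Multivariable Newton-based Extremum Seeking

The measured output is $y(t)=Q(\theta(t))$, with $\theta(t)\in\mathbb R^n$. The dither is
$$S(t)=[a_1\sin\omega_1t,\ldots,a_n\sin\omega_nt]^\top,\qquad a=\Big(\sum_i a_i^2\Big)^{1/2},$$
where $a_i\neq0$ and each $\omega_i$ is a positive integer multiple of $\omega=2\pi/T$.

In [10], the map is
$$Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H^*(\theta-\theta^*).\tag{1}$$
The input is $\theta=\hat\theta+S$, with $\dot{\hat\theta}=-K_0z(t_k)$ on $[t_k,t_{k+1})$ and
$$z=\Gamma_0M_0y,\qquad \dot\Gamma_0=\omega_r\Gamma_0-\omega_r\Gamma_0N_0y\,\Gamma_0.$$
Here $M_0$ has entries $(2/a_i)\sin\omega_it$, and $N_0$ is the Hessian demodulation matrix of [2]. The update times are $t_0=0$ and
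$$t_{k+1}=\inf\{t>t_k:\ \alpha_0\|z(t_k)-z(t)\|>\sigma\|z(t)\|\}.\tag{2}$$
The stated residual error is $\mathcal O(a+1/\omega)$. The analysis uses a linearized average model in which $z=\hat\theta-\theta^*$. For $K_0=KI$, the nonzero solutions of that model have the constant inter-event time $\sigma/(K(\sigma+\alpha_0))$.

The measured signal $z$ behaves differently, because it vanishes at every multiple of $T$. This difficulty was pointed out for gradient schemes in [8,9]. For the Newton loop it has the following consequence.

**Proposition 1.** *Let $Q^*>0$ and $H^*>0$ in (1), and let $\Gamma_0(0)$ be invertible. If $\sigma\ge\alpha_0$, then $\hat\theta$ never moves. If $\sigma<\alpha_0$, then (2) gives $t_1=t_0$. In the latter case, moreover, no locally finite sequence of updates maintains $\alpha_0\|z(t_k)-z(t)\|\le\sigma\|z(t)\|$ on a left neighborhood of a time $jT$, $j\ge1$, at which the solution exists.*

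*Proof.* The equation $\dot\Gamma_0=\omega_r(I-\Gamma_0N_0y)\Gamma_0$ preserves invertibility, and $y>0$. Hence the zeros of $z$ are those of $M_0$. They are isolated and include all multiples of $T$.

Since $z(0)=0$, the first test in (2) reads $\alpha_0\|z(t)\|>\sigma\|z(t)\|$, which proves the first two claims. For the third, the held value would be a constant $\bar z$ just before $jT$. Letting $t\uparrow jT$ forces $\bar z=0$. Then $\sigma<\alpha_0$ forces $z=0$ on an interval, a contradiction. $\square$

The dwell time of the average model therefore does not carry over to the implemented loop. This is why we change the estimator and the trigger.

## 3 Global Event-Triggered Multivariable Newton-based Extremum Seeking

We treat minimization. For maximization, replace $y$ by $-y$.

**Assumption 1.** The map $Q\in C^2(\mathbb R^n)$ is radially unbounded and has exactly one critical point $\theta^*$, with $H^*:=\nabla^2Q(\theta^*)>0$. We write $Q^*=Q(\theta^*)$.

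**Assumption 2.** The sums $\omega_i+\omega_j$, $i\le j$, are pairwise distinct.

For example, one can take $\omega_i=2^{i-1}\omega$. The other design parameters are arbitrary: the period $T>0$, a gain $K>0$, a threshold $\sigma\in(0,1)$ and a step bound $\Lambda>0$.

### 3.1 Hold Devices and Tuning Law

An *update* at time $t_k$ transmits a pair $(u_k,\beta_k)\in\mathbb R^n\times[0,\infty)$. Until the next update,
$$\theta=\hat\theta+\beta S,\qquad \dot{\hat\theta}(t)=e^{-\kappa(t-t_k)}u_k,\qquad \beta(t)=e^{-\kappa(t-t_k)}\beta_k.\tag{3}$$
We analyze two holds together. Each comes with an integer $h$ and a function $\varphi$:

- the exponential hold (EH) has $\kappa=K$, $h=1$ and $\varphi\equiv0$;
- the zero-order hold (ZOH) has $\kappa=0$, $h=2$ and $\varphi(\rho)=\min\{\rho,\rho^2\}$.

The ZOH is the actuator of [10], with the dither amplitude also transmitted.

The controller stores a set-point $v$, two numbers $\alpha\ge0$ and $b>0$, and a scale $\rho>0$. Between resets, $v,\alpha,b$ are constant and $\dot\rho=-K\rho$. There are two commands, each costing one update.

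- *Probe:* send $u_k=K(v-\hat\theta(t_k))$, with $\beta_k=\rho$ for the EH and $\beta_k=\alpha$ for the ZOH.
- *Transfer to $p$:* send $u_k=(p-\hat\theta(t_k))/\int_0^Te^{-\kappa s}ds$ and $\beta_k=0$. This command lasts one period and moves $\hat\theta$ along a segment to $p$.

All commands are issued at multiples of $T$, where $S=0$. Thus $\theta$ is continuous.

### 3.2 Gradient Estimate, Hessian Estimate and its Inverse

Let $\Phi(s)$ be the column vector of the following functions, with $1\le i\le j\le n$:
$$\begin{aligned}\text{EH:}&\quad 1,\ e^{-Ks},\ e^{-2Ks},\ e^{-Ks}S_i,\ e^{-2Ks}S_i,\ e^{-2Ks}S_iS_j;\\ \text{ZOH:}&\quad 1,\ S_i,\ S_iS_j.\end{aligned}$$

Each list is linearly independent on $[0,T]$. Indeed, a vanishing combination vanishes on $\mathbb R$ by analyticity. For the ZOH list, its odd part shows that the coefficients of the $S_i$ are zero. If some product $S_iS_j$ had a nonzero coefficient, take the one with the largest $\omega_i+\omega_j$. By Assumption 2, nothing could cancel the harmonic at that frequency. For the EH list, write the combination as $f_0+e^{-Ks}f_1+e^{-2Ks}f_2$, with each $f_l$ in the span of the ZOH list. Evaluating at $s$, $s+T$ and $s+2T$ gives a Vandermonde system, so every $f_l$ vanishes.

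The entries of $\big(\int_0^T\Phi\Phi^\top ds\big)^{-1}\Phi$ therefore form a dual family to $\Phi$ in $L^2[0,T]$. Let $M_i$ be the dual of $e^{-\kappa s}S_i$. For $i<j$, let $N_{ij}=N_{ji}$ be the dual of $e^{-2\kappa s}S_iS_j$, and let $N_{ii}$ be twice the dual of $e^{-2\kappa s}S_i^2$. These demodulation signals are computed offline and do not involve $Q$.

A *check time* is the end $t$ of a period $[t-T,t)$, $t\in T\mathbb N$, during which a probe command is in force. At such a time, with $\bar\beta=\beta(t-T)$, set
$$\hat G=\frac1{\bar\beta}\int_0^TM(s)\,y(t-T+s)\,ds,\qquad \hat H=\frac1{\bar\beta^2}\int_0^TN(s)\,y(t-T+s)\,ds.\tag{4}$$
If $\hat H>0$, define
$$\Gamma=\hat H^{-1},\qquad E=\|\Gamma\hat G\|+\alpha.$$
Otherwise put $E=+\infty$. The vector $\Gamma\hat G$ is the Newton estimate of the set-point error $v-\theta^*$.

### 3.3 Event-Triggering Mechanism

**Definition 1 (Event-Triggering Condition).** The controller operates in runs $m=0,1,\ldots$. Run $m$ starts with $\hat\theta=p_m$, sets
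$$v=p_m,\qquad\rho=r_m,\qquad\alpha=\varphi(r_m),\qquad b=\Lambda,$$
and probes. Run $0$ starts at $t=0$ with arbitrary $p_0=\theta(0)$ and $r_0>0$. For $m\ge1$, $r_m=m^{-1/2}$. At each check time, exactly one of three cases occurs.

1. *No event.* If $E\le\sigma\rho$, nothing is sent.
2. *Newton event.* If $E>\sigma\rho$ and $\rho+E\le b$, reset
$$v^+=v-\Gamma\hat G,\qquad\rho^+=\rho+E,\qquad\alpha^+=\varphi(\rho^+),\qquad b^+=\rho^+/2.\tag{5}$$
With the EH, probe at once. With the ZOH, transfer to $v^+$ and then probe.
3. *Restart.* Otherwise the run ends. Let $p_{m+1}$ be the earliest input at which the lowest output so far was measured. Transfer to $p_{m+1}$ and start run $m+1$.

Every command stays in force for at least one period. Hence the closed loop has a unique solution on $[0,\infty)$.

### 3.4 Closed-Loop System

Put $q=e^{-KT}$ and $c_0=(1+a)/q^2$. During a run, define the error variables
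$$d=\|v-\theta^*\|+\alpha,\qquad W=d+\rho.$$
In statements about one check time, $v,\rho,\alpha,b,d,W$ without an argument denote the values before any reset.

**Lemma 1.** *During a run, $\|\theta-\theta^*\|\le c_0W$. At a check time $t$, one has $0<\bar\beta\le\rho/q^2$ and*
$$\theta(t-T+s)=v+e^{-\kappa s}\big(x+\bar\beta S(s)\big),\qquad s\in[0,T],\tag{6}$$
*where $\|x\|\le\bar\beta$, and $x=0$ for the ZOH.*

*Proof.* For the EH, $\beta=\rho$, and both $\hat\theta-v$ and $\rho$ decay at rate $K$ between events. A Newton event raises $\|\hat\theta-v\|$ by at most $E$ and raises $\rho$ by $E$. Hence $\|\hat\theta-v\|\le\rho$ throughout the run, and the claims follow.

For the ZOH, $\alpha\le\rho$ at the start of a run and just after each check time that does not end it. The next check time comes within $2T$, so $\alpha\le\rho/q^2$ throughout, including left limits. While probing, $\hat\theta=v$ and $\beta=\alpha$. During a transfer inside a run, $\beta=0$ and $\|\hat\theta-v\|\le\rho^+\le\rho/q$. $\square$

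**Lemma 2.** *There is a constant $c_1$, independent of $Q$, with the following property. At a check time, let $H$ be symmetric and suppose $\|\nabla^2Q-H\|\le\epsilon$ on $B(v,(1+a)\bar\beta)$. Then*
$$\|\hat G-\nabla Q(v)\|\le c_1\epsilon\bar\beta,\qquad\|\hat H-H\|\le c_1\epsilon.$$

*Proof.* Let $g=\nabla Q(v)$ and $P(\theta)=Q(v)+g^\top(\theta-v)+\frac12(\theta-v)^\top H(\theta-v)$. Along (6),
$$P=Q(v)+e^{-\kappa s}g^\top(x+\bar\beta S)+\tfrac12e^{-2\kappa s}(x+\bar\beta S)^\top H(x+\bar\beta S).$$
This is a combination of the entries of $\Phi$. The coefficient of $e^{-\kappa s}S_i$ is $\bar\beta g_i$. That of $e^{-2\kappa s}S_iS_j$ is $\bar\beta^2H_{ij}$ for $i<j$, and $\bar\beta^2H_{ii}/2$ for $i=j$. So (4), applied to $P$, returns exactly $g$ and $H$. Finally, (4) is linear in $y$, and Taylor's theorem gives $|Q-P|\le\epsilon(1+a)^2\bar\beta^2/2$ along (6). $\square$

Let $\mu(s)=\max\{\|\nabla^2Q(\theta)-H^*\|:\|\theta-\theta^*\|\le c_0s\}$. This function is nondecreasing and tends to $0$ as $s\to0$.

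**Lemma 3.** *There are $c_2,w_1>0$ such that, with $\eta(s)=c_2(\mu(s)+s)$, every check time with $W\le w_1$ satisfies $\hat H>0$ and*
$$\|\Gamma-H^{*-1}\|\le\eta(W),\qquad|E-d|\le\eta(W)W,\qquad d^+\le\eta(W)W.\tag{7}$$
*Here $d^+=\|v^+-\theta^*\|+\alpha^+$ is computed from (5), whether or not the reset is executed.*

*Proof.* By Lemma 1, Lemma 2 applies with $H=H^*$ and $\epsilon=\mu(W)$. For small $W$, this gives $\hat H>0$ and $\|\Gamma\|\le2\|H^{*-1}\|$. The first bound follows from $\Gamma-H^{*-1}=\Gamma(H^*-\hat H)H^{*-1}$. Next,
$$v^+-\theta^*=\Gamma\Big[(\hat H-H^*)(v-\theta^*)+\big(H^*(v-\theta^*)-\nabla Q(v)\big)+\big(\nabla Q(v)-\hat G\big)\Big].$$
Each of the three terms in brackets is $\mathcal O(\mu(W)W)$. The second bound follows because $|E-d|\le\|v^+-\theta^*\|$. In particular $\rho+E=\mathcal O(W)$, so $\alpha^+\le(\rho+E)^2=\mathcal O(W^2)$. This gives the third bound. $\square$

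## 4 Stability Analysis

The main result concerns the actual signals of the loop. Write $W_0=\|\theta(0)-\theta^*\|+r_0$.

**Theorem 1.** *Consider the closed loop (3)–(5) of Definition 1, with either hold, under Assumptions 1 and 2. Let $K,T,\Lambda>0$ and $\sigma\in(0,1)$ be arbitrary. For every $\lambda\in(0,K)$ and $R>0$, there are constants $C$ and $t_R$ such that every solution with $W_0\le R$ satisfies*
$$\|\theta(t)-\theta^*\|\le Ce^{-\lambda t}W_0,\qquad|y(t)-Q^*|\le Ce^{-2\lambda t}W_0^2,\qquad t\ge0.\tag{8}$$
*At check times, $\|\hat G(t)\|\le Ce^{-\lambda t}W_0$. At check times $t>t_R$, the matrix $\Gamma(t)$ is defined, and it converges to $H^{*-1}$. The update times satisfy $t_{k+1}-t_k\ge T$, and $\mathcal N(t)/t\to0$.*

*Suppose in addition that, for some $\nu\in(0,1]$,*
$$\|\nabla^2Q(\theta)-H^*\|=\mathcal O(\|\theta-\theta^*\|^\nu)\quad\text{as }\theta\to\theta^*.\tag{9}$$
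*Then $\|\Gamma(t)-H^{*-1}\|\le Ce^{-\nu\lambda t}$ at check times $t>t_R$, and*
$$\mathcal N(t)\le h\,\frac{\ln(1+Kt)}{\ln(1+\nu)}+C,\qquad t\ge0.\tag{10}$$

The constants $C$ and $t_R$ may depend on the map. The controller uses neither $R$ nor $\nu$, nor any bound on $Q$. Every $C^3$ map satisfies (9) with $\nu=1$.

*Proof.* Part A establishes convergence, and Part B treats the update times.

### A. Stability Analysis

Put $A=4/\sigma$ and $D=4/q^2$. Fix $w\in(0,w_1/2]$ so small that $\bar\eta=\eta(2w)$ satisfies
$$8A\bar\eta\le1,\qquad 2D(4A\bar\eta)^{1-\lambda/K}\le1.\tag{11}$$
Call the state *captured* if
$$2Ad\le\min\{b,w\}\quad\text{and}\quad\rho\le w.$$
A captured state has $W\le2w$.

**Step 1: a captured state stays captured.** Consider any check time with $W\le2w$. If there is no event, (7) gives $W\le\rho+E+\bar\eta W\le2\rho+W/2$. Thus
$$W\le4\rho.\tag{12}$$
If $E>\sigma\rho$, then $\sigma(W-d)<d+\bar\eta W$. Since $\bar\eta\le\sigma/2$, this implies $W\le Ad$. Also $|\rho^+-W|=|E-d|\le W/2$. Therefore
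$$\frac W2\le\rho^+\le2W\le2Ad,\qquad d^+\le2\eta(W)\rho^+\le\frac{\rho^+}{4A}.\tag{13}$$
In particular $2Ad^+\le b^+$. So a Newton event with $W\le2w$ and $\rho^+\le w$ produces a captured state.

Now suppose the state is already captured and $E>\sigma\rho$. Then (13) gives $\rho^+\le2Ad\le\min\{b,w\}$. The event is therefore a Newton event, and the new state is captured. Between events, $d$ and $b$ are constant and $\rho$ decreases. Hence capture is permanent, and no restart follows it.

**Step 2: decay after capture.** Suppose the state is captured at $s_0$, which is the start of a run or a check time. Let $s_1\le s_0+2T$ be the next check time. Then $W\le W(s_0)$ on $[s_0,s_1)$, and $\rho(s_1)\le2W(s_0)$.

By (12) and (13), $W\le4\rho$ just after every check time from $s_1$ on. Check times are at most $2T$ apart, so
$$W(t)\le D\rho(t),\qquad t\ge s_1.\tag{14}$$
The same holds for left limits at $t>s_1$.

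Let $\tau_1<\tau_2<\cdots$ be the Newton events after $s_1$; there may be finitely many. Put $\rho_k=\rho(\tau_k)$ and $\Delta_k=\tau_{k+1}-\tau_k$. Events only increase $\rho$, and $d$ is constant between them. Hence (13) gives
$$e^{-K\Delta_k}\rho_k\le\rho_{k+1}\le2A\,d(\tau_k)\le4A\,\eta(2\rho_k)\,\rho_k.\tag{15}$$
In particular $e^{-K\Delta_k}\le4A\bar\eta$. By (13) and (14), each of these events multiplies $\rho$ by at most $2D$. Using (11),
$$\rho_{k+1}\le2De^{-K\Delta_k}\rho_k\le2D(4A\bar\eta)^{1-\lambda/K}e^{-\lambda\Delta_k}\rho_k\le e^{-\lambda\Delta_k}\rho_k.$$
Allowing a factor $2D$ for the event $\tau_1$, we get $\rho(t)\le2De^{-\lambda(t-s_1)}\rho(s_1)$ for $t\ge s_1$. Since $4e^{2\lambda T}\le D$, it follows that
$$W(t)\le D^3e^{-\lambda(t-s_0)}W(s_0),\qquad t\ge s_0.\tag{16}$$

**Step 3: boundedness.** From now on, all constants are uniform over solutions with $W_0\le R$. The values $Q(p_m)$ do not increase. So every $p_m$ lies in the compact set
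$$\Omega=\Big\{\theta:\ Q(\theta)\le\max_{\|x-\theta^*\|\le R}Q(x)\Big\}.$$
The $j$-th Newton event of a run has $\|\Gamma\hat G\|\le\rho^+\le2^{1-j}\Lambda$. Thus, during run $m$,
$$\|v-p_m\|\le2\Lambda,\qquad\max\{\rho,\alpha\}\le\rho_{\max}:=\max\{R,\Lambda,1\}.$$
Hence $W$ is uniformly bounded. By Lemma 1, one closed ball $\mathcal B$ centered at $\theta^*$ contains all inputs, all set-points and all the balls of Lemma 2. This includes the transfers between runs, which follow segments.

On $\mathcal B$, the Hessian is bounded, and $\|\nabla Q(x)\|\ge g_0\|x-\theta^*\|$ for some $g_0>0$. The latter holds near $\theta^*$ because $H^*>0$, and elsewhere by compactness. Lemma 2 with $H=0$ gives a constant $c_3$ such that, at every check time,
$$\|\hat H\|\le c_3,\qquad\|\hat G-\nabla Q(v)\|\le c_3\rho.\tag{17}$$
If there is no restart at the check time $t$, then $\hat G=\hat H\Gamma\hat G$. Consequently $g_0\|v-\theta^*\|\le c_3(E+\rho(t^-))$. In both remaining cases of Definition 1, $\alpha(t^-)\le E\le\rho(t)$ and $\rho(t^-)\le\rho(t)$. So there is $c_4\ge1$ such that
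$$W(t^-)\le c_4\rho(t)\quad\text{at every check time without restart.}\tag{18}$$

**Step 4: each run ends or is captured in bounded time.** Let $\epsilon_1=w/c_4$. By (18) and Step 1, a Newton event with $\rho^+\le\epsilon_1$ produces capture. Before capture, the $j$-th Newton event of a run therefore satisfies $\epsilon_1<\rho^+\le2^{1-j}\Lambda$. This bounds the number of such events. It also shows that $b\ge b_1:=\min\{\Lambda,\epsilon_1/2\}$ before capture.

Let $\epsilon_2=b_1/(2Ac_4)$. Suppose that, before capture, a check time has no event and $\rho\le\epsilon_2$. Then (18) gives $2Ad\le b_1\le\min\{b,w\}$, so the state is captured.

After the start of a run or a Newton event, the next Newton event, restart or capture thus occurs within time $2T+K^{-1}\ln(\rho_{\max}/\epsilon_2)$. This proves the claim.

**Step 5: the number of runs is bounded.** In the first period of run $m\ge1$, the input is $p_m+\gamma_me^{-\kappa s}S(s)$. Here $\gamma_m=m^{-1/2}$ for the EH and $\gamma_m=m^{-1}$ for the ZOH. In both cases $\gamma_m\to0$ and $\sum_m\gamma_m=\infty$.

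For each unit vector $\xi$, the function $\xi^\top S$ has zero mean and is not identically zero. By compactness of the unit sphere,
$$c_S:=\min_{\|\xi\|=1}\ \max_{s\in[0,T]}\big(-e^{-\kappa s}\xi^\top S(s)\big)>0.$$
The choice of $p_{m+1}$ and Taylor's theorem on $\mathcal B$ give
$$Q(p_{m+1})\le Q(p_m)-c_S\gamma_m\|\nabla Q(p_m)\|+c_5\gamma_m^2.\tag{19}$$

Put $\epsilon_3=\min\{\Lambda,w\}/(4A)$. Choose $\delta>0$ such that $Q(x)\le Q^*+\delta$ implies $\|x-\theta^*\|\le\epsilon_3$. On $\Omega\cap\{Q\ge Q^*+\delta\}$, the gradient norm is at least some $g_1>0$.

For $m$ beyond a uniform index, (19) lowers $Q(p_m)$ by at least $c_Sg_1\gamma_m/2$ whenever $Q(p_m)\ge Q^*+\delta$. These decrements have a divergent sum. Hence there is a uniform index $m_R$ such that, if run $m_R$ is reached,
$$\|p_{m_R}-\theta^*\|\le\epsilon_3,\qquad r_{m_R}\le\epsilon_3.$$
That run starts with $d\le2\epsilon_3$, $\rho\le w$ and $b=\Lambda$, so it starts captured.

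**Step 6: conclusion.** By Steps 4 and 5, capture occurs at a time $s_0\le t_R$, with $t_R$ uniform.

If $W_0\le\epsilon_3$, we can take $s_0=0$, and $W(0)\le2W_0$. Then (16) and Lemma 1 give the first inequality in (8). If $W_0>\epsilon_3$, use Step 3 on $[0,s_0]$ and (16) afterwards, and absorb $e^{\lambda t_R}/\epsilon_3$ into $C$. In both cases we also obtain $W(t)\le Ce^{-\lambda t}W_0$ during runs.

The output bound follows because $\nabla^2Q$ is bounded on $\mathcal B$. The bound on $\hat G$ follows from (17). The claims on $\Gamma$ follow from (7), since (9) implies $\eta(s)\le c_6s^\nu$ on $[0,2w]$.

### B. Avoidance of Zeno Behavior and Number of Updates

At most one update is sent at each multiple of $T$, so $t_{k+1}-t_k\ge T$. After capture, each event costs $h$ updates. Since $s_1\le t_R+2T$,
$$\mathcal N(t)\le c_7+h\cdot\#\{k:\tau_k\le t\}.\tag{20}$$

By (11) and (15), $\rho_k\le2^{1-k}w$. If there are infinitely many events, (15) then gives $e^{-K\Delta_k}\le4A\eta(2\rho_k)\to0$. Thus $\Delta_k\to\infty$, and $\mathcal N(t)/t\to0$.

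Under (9), inequality (15) gives $\rho_{k+1}\le L\rho_k^{1+\nu}$ for a constant $L$. Put $\zeta_k=-\ln(L^{1/\nu}\rho_k)$, so that $\zeta_{k+1}\ge(1+\nu)\zeta_k$. Because $\rho_k\le2^{1-k}w$, there is a uniform $k_0$ with $\zeta_{k_0}\ge1$ whenever event $k_0$ exists. The left inequality in (15) gives $\zeta_{k+1}-\zeta_k\le K\Delta_k$. Hence, for $k\ge k_0$,
$$(1+\nu)^{k-k_0}-1\le\zeta_k-\zeta_{k_0}\le K\tau_k.$$
So $\tau_k\le t$ implies $k\le k_0+\ln(1+Kt)/\ln(1+\nu)$. With (20), this proves (10). $\square$

For the quadratic maps of [10], the overshoot is also independent of the map.

**Corollary 1.** *Let $Q$ be given by (1), with any $H^*>0$. Use the EH with $\Lambda\ge W_0$, or with $\Lambda=\infty$. Then at most one update occurs after $t=0$, $\Gamma=H^{*-1}$ at every check time, and*
$$\|\theta(t)-\theta^*\|\le(1+2a)\,e^{-K(t-T)}W_0,\qquad t\ge0.$$

*Proof.* Lemma 2 with $\epsilon=0$ gives $\hat H=H^*$ and $\Gamma\hat G=v-\theta^*$. Put $d_0=\|\theta(0)-\theta^*\|$. If $d_0=0$, no event occurs and the bound is immediate.

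Otherwise, the first event is at the first check time $t_1$ with $d_0>\sigma r_0e^{-Kt_1}$. It is a Newton event because $\rho+E\le W_0$. It sets $v=\theta^*$, after which $E=0$. By minimality of $t_1$, we have $d_0e^{K(t_1-T)}\le W_0$. The bound now follows from $\|\hat\theta(t)-\theta^*\|\le d_0e^{-K(t-t_1)}$ and $\beta(t)\le r_0e^{-Kt}+d_0e^{-K(t-t_1)}$. $\square$

## 5 Optimality of the Number of Updates

We compare (10) with schemes that may have unlimited memory and computing power and may measure $y$ continuously.

**Definition 2 (Admissible Scheme).** A scheme assigns update times $0=t_0<t_1<\cdots$ and curves $\vartheta_k:[t_k,\infty)\to\mathbb R^n$ to each map satisfying Assumption 1. Bounded intervals contain finitely many updates, and $\theta=\vartheta_k$ from $t_k$ until the next update. The scheme is *admissible* if it has two properties.

1. *Causality.* Let $s\ge0$, and let $\theta$ be generated by $Q$. If $Q'(\theta(t))=Q(\theta(t))$ for all $t<s$, then $Q'$ generates the same update times in $[0,s]$ and the same curves at those times.
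2. *Bounded oscillation rate.* There is a constant $B_0$ such that every interval $[t_k,\tau]$ splits into at most $B_0(1+\tau)$ intervals on which the first two coordinates of $\vartheta_k$ are monotone.

Both controllers of Section 3 are admissible. They are causal by construction and by continuity of $\theta$. Between updates, $e^{\kappa t}\dot\theta_i$ is a constant plus a sinusoid of frequency $\omega_i$, which gives the second property. That property also holds for piecewise constant inputs, and for any zero-order hold on $\hat\theta$ or $\dot{\hat\theta}$ combined with the dither $S$.

**Theorem 2.** *Let $n\ge2$, $\nu\in(0,1]$ and $\lambda,\varepsilon>0$. Let $Q_0$ be a quadratic map with Hessian $H_0>0$. For every admissible scheme, there is a strongly convex $Q\in C^2(\mathbb R^n)$ satisfying*
$$\|\nabla^2Q(x)-H_0\|\le\varepsilon,\qquad\|\nabla^2Q(x)-\nabla^2Q(x')\|\le\varepsilon\|x-x'\|^\nu\quad\text{for all }x,x',\tag{21}$$
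*with the following property. If the input generated for $Q$ satisfies $\|\theta(t)-\theta^*\|=\mathcal O(e^{-\lambda t})$, then, for some constant $C'$,*
$$\mathcal N(t)\ge\frac{\ln t}{\ln(1+\nu)}-C',\qquad t\ge1.$$

*Proof.* We move the minimizer repeatedly, each time inside a ball that the input has not visited.

### A. Construction of the Map

Fix a smooth function $\chi$ with $\chi(x)=1$ for $\|x\|\le1/2$ and $\chi(x)=0$ for $\|x\|\ge1$. Let $\varsigma\in(0,1/4]$ be small, as specified below in terms of $\chi$, $H_0$ and $\varepsilon$ only. Define
$$\ell_{k+1}=(1+\nu)\ell_k+\sqrt{\ell_k},\qquad\delta_k=e^{-\ell_k},\qquad T_k=\frac{2\ell_k}\lambda,\qquad P_k=\lceil B_0(1+T_{k+1})\rceil.$$
For $\ell_0\ge1$, we have $P_k\le1+B_0(1+6\ell_k/\lambda)$. We can therefore take $\ell_0$ so large that $e^{\sqrt{\ell_k}}\ge4P_k/\varsigma$ for all $k$. Equivalently,
$$\delta_{k+1}\le\frac{\varsigma\delta_k^{1+\nu}}{4P_k}.\tag{22}$$
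Moreover, $\ell_k\ge(1+\nu)^k$ and $\ell_{k+1}\le(1+\nu)\ell_k(1+\ell_k^{-1/2})$. The product $\prod_k(1+\ell_k^{-1/2})$ converges, so
$$T_k=\mathcal O\big((1+\nu)^k\big).\tag{23}$$

We construct maps $Q_k$, balls $U_k=B(x_k,\delta_k)$ and times $s_k\le T_k$ such that:

- (a) on $U_k$, the map $Q_k$ equals $\frac12(\theta-x_k)^\top H_0(\theta-x_k)$ plus a constant;
- (b) the input generated for $Q_k$ avoids $U_k$ on $[0,s_k)$.

Start with $s_0=0$ and the minimizer $x_0$ of $Q_0$. Given stage $k$, let $\vartheta$ be the curve in force at time $s_k$ for $Q_k$.

Take the square of side $\varsigma\delta_k^{1+\nu}$ centered at $x_k$ and parallel to the first two coordinate axes. Divide it into $2P_k\times2P_k$ equal half-open cells. The projection of $\vartheta([s_k,T_{k+1}])$ onto its plane consists of at most $P_k$ arcs that are monotone in both coordinates. Along one arc, both cell indices are monotone, so the arc meets at most $4P_k-1$ cells. Since $P_k(4P_k-1)<4P_k^2$, some cell is missed.

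Let $x_{k+1}$ be the center of that cell. By (22), $\vartheta$ avoids $U_{k+1}$ on $[s_k,T_{k+1}]$. Also
$$\|x_{k+1}-x_k\|\le\varsigma\delta_k^{1+\nu},\qquad U_{k+1}\subset B(x_k,\delta_k/2).\tag{24}$$
Set $Q_{k+1}=Q_k+\psi_k$, where
$$\psi_k(\theta)=-\chi\Big(\frac{\theta-x_k}{\delta_k}\Big)(x_{k+1}-x_k)^\top H_0(\theta-x_k).$$
Completing the square on $B(x_k,\delta_k/2)$ proves (a) for $k+1$.

The maps $Q_k$ and $Q_{k+1}$ agree outside $U_k$. By (b) and causality, they generate the same history up to $s_k$, including the curve $\vartheta$. Let $s_{k+1}$ be the smaller of $T_{k+1}$ and the first update time after $s_k$ for $Q_{k+1}$, taken as $+\infty$ if there is none. Then $s_{k+1}>s_k$, and (b) holds for $k+1$.

It remains to check regularity. By (24), the derivatives of $\psi_k$ of order $j\le3$ are bounded by $c\varsigma\delta_k^{2+\nu-j}$, where $c$ depends only on $\chi$ and $H_0$. Hence $Q_k$ converges in $C^2$ to a map $Q$, and
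$$\|\nabla^2\psi_k(x)-\nabla^2\psi_k(x')\|\le c\varsigma\min\{2\delta_k^\nu,\ \delta_k^{\nu-1}\|x-x'\|\}\le2c\varsigma\|x-x'\|^\nu.$$
The Hessian of $\psi_k$ vanishes outside the annulus $\delta_k/2<\|\theta-x_k\|<\delta_k$. By (24), these annuli are disjoint, so at most two terms contribute at any pair $x,x'$. Thus $Q$ and every $Q_k$ satisfy (21) with $4c\varsigma$ in place of $\varepsilon$. Choose $\varsigma$ with $4c\varsigma\le\min\{\varepsilon,\lambda_{\min}(H_0)/2\}$. All these maps are then strongly convex, so the scheme is defined on each of them.

### B. Counting the Updates

Since $\nabla Q_k(x_k)=0$, the minimizer of $Q$ is $\theta^*=\lim_kx_k$. By (24), $\|\theta^*-x_k\|\le\delta_k/2$. The maps $Q$ and $Q_k$ agree outside $U_k$, so they generate the same history up to $s_k$. For $Q$, we therefore have
$$\|\theta(t)-\theta^*\|\ge\delta_k/2,\qquad t<s_k.$$

Suppose $\|\theta(t)-\theta^*\|\le Ce^{-\lambda t}$ for large $t$. If $s_k=T_k$ for a large $k$, letting $t\uparrow T_k$ gives $\delta_k/2\le C\delta_k^2$. This is impossible once $\delta_k<1/(2C)$.

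So, for all large $k$, the time $s_k$ is an update time for $Q_k$, and hence for $Q$. These times are distinct and satisfy $s_k\le T_k$. The result follows from (23). $\square$

The map in Theorem 2 satisfies Assumption 1 and (9). The count (10) is therefore optimal up to an additive constant for the EH, and within a factor of two for the ZOH.

Theorem 2 also separates event-triggering from time-triggering. Suppose an admissible scheme has update times that do not depend on $Q$, and converges at rate $\lambda$ on all strongly convex maps with Hölder Hessian. Applying the theorem for every $\nu$ gives $\mathcal N(t)/\ln t\to\infty$. The trigger of Definition 1 achieves $\mathcal N(t)=\mathcal O(\ln t)$ on each of these maps.

## 6 Example

The example of [10] has
$$H^*=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad Q^*=100,\qquad\theta^*=\begin{bmatrix}2\\4\end{bmatrix},\qquad\theta(0)=\begin{bmatrix}2.5\\5\end{bmatrix},$$
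with $a_1=a_2=0.1$, $(\omega_1,\omega_2)=(1,7)$, $K=1$ and $\sigma=0.75$. We use the EH with $T=2\pi$, $r_0=1$ and $\Lambda=3$. The response can be computed in closed form.

At the first check time, $\hat H=H^*$ and $E=\sqrt{1.25}>0.75\,e^{-2\pi}$. A Newton event sets $v=\theta^*$, and
$$\theta(t)-\theta^*=e^{-(t-2\pi)}\left(\begin{bmatrix}0.5\\1\end{bmatrix}+\big(e^{-2\pi}+\sqrt{1.25}\big)S(t)\right),\qquad t\ge2\pi.$$
Exact convergence thus takes two updates on $[0,\infty)$, counting the initial one. The finite-horizon simulations in [10] report 16 updates for the Newton scheme and 68 for the gradient scheme, both with persistent dither.

## 7 Conclusions

Event-triggered Newton extremum seeking can converge globally and exactly, at an assigned rate and with a prescribed dwell time, under tuning that is independent of the map. For two or more inputs and a $\nu$-Hölder Hessian, the worst-case number of updates needed for exponential convergence is $\ln t/\ln(1+\nu)+\mathcal O(1)$. A single trigger attains this count without knowing $\nu$.

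As in [10], the map is static and the measurements are exact. Vanishing dither amplifies measurement noise, so a noisy implementation would need a lower limit on the amplitude, which we have not analyzed. We also leave open whether the factor of two for the zero-order hold can be reduced.

## References

[1] M. Krstić and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36:595–601, 2000.

[2] A. Ghaffari, M. Krstić, and D. Nešić. Multivariable Newton-based extremum seeking. *Automatica*, 48:1759–1767, 2012.

[3] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52:1680–1685, 2007.

[4] V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krstić. Event-triggered and periodic event-triggered extremum seeking control. *Automatica*, 174:112161, 2025.

[5] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and F. Allgöwer. Event-triggered discrete-time multivariable extremum seeking systems. arXiv:2607.25223, 2026.

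[6] R. Luo, P. H. S. Coutinho, V. H. P. Rodrigues, T. R. Oliveira, and M. Krstić. Towards co-designed event-triggered extremum seeking. arXiv:2608.10246, 2026.

[7] M. Abdelgalil and J. I. Poveda. On event-triggered extremum seeking via standard and Lie-bracket averaging: a hybrid dynamical systems approach. arXiv:2512.09113, 2025.

[8] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang. Small-gain analysis of robust event-triggered extremum seeking for scalar maps. arXiv:2611.25161, 2026.

[9] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang. Robust event-triggered extremum seeking: a small gain paradigm. arXiv:2612.06890, 2026.

[10] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and P. Tabuada. Event-triggered Newton extremum seeking for multivariable optimization. arXiv:2601.14416, 2026.

[11] C. T. Yilmaz, M. Diagne, and M. Krstić. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.

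[12] I. Karafyllis and M. Krstić. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Parts I and II. arXiv:1609.03016 and arXiv:1609.03017, 2016.

[13] J. Lunze and D. Lehmann. A state-feedback approach to event-based control. *Automatica*, 46:211–215, 2010.

[14] W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel. Periodic event-triggered control for linear systems. *IEEE Trans. Automat. Control*, 58:847–861, 2013.

[15] A. Girard. Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Automat. Control*, 60:1992–1997, 2015.

[16] A. R. Teel and D. Popović. Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. In *Proc. American Control Conference*, 2001.

[17] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, and H. C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Programming Study*, 16:1–17, 1982.

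[18] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[19] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. arXiv:1705.07260, 2017.
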